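# Approximation of Nonlinear Functionals Using ReLU Networks with Few Active Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional ReLU networks approximate Hölder continuous functionals on $L^p([-1,1]^s)$ at a rate that is logarithmic in the number of weights, and this rate does not distinguish deep networks from shallow ones. We study the same problem in terms of the number $k$ of neurons per layer that are nonzero on an input, with no restriction on the width. For functionals of Hölder order $\lambda$ on the unit ball of $C^\beta$, we prove that the optimal error with $J$ hidden layers has the exact order $[k^{J-1}(\log k)^{\beta/s-J+1}]^{-\lambda}$ whenever $\beta/s>13(J-1)$. The lower bound holds for every $\beta$. With unrestricted depth the exact order is $k^{-\beta\lambda/s}$ for every $\beta$, and depth $O(\log k)$ attains it.

## 1 Introduction

Explaining the advantage of depth is a central task in the approximation theory of neural networks. For functions of finitely many variables and the rectified linear unit $\sigma(u)=\max\{u,0\}$, this advantage is well documented [16, 17].

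For functionals the picture is different. Let $F$ be Hölder continuous of order $\lambda$ on $L^p([-1,1]^s)$, let the input range over the unit ball of $C^\beta([-1,1]^s)$, and put $\alpha=\beta/s$. Mhaskar and Hahm [13] obtained the error $O((\log M/\log\log M)^{-\alpha\lambda})$ with shallow smooth networks having $M$ parameters. They also proved a lower bound of order $(\log M)^{-\alpha\lambda}$ for continuous parameter selections in $L^2$. Song, Fan, Chen and Zhou [15] reached the same upper bound with deep ReLU networks. Later lower bounds [8, 9] confirm that the total size must be exponentially large.

The construction in [15] suggests where a large improvement remains possible. It maps the input to $\mathbb R^t$ and interpolates on a triangulation, with error $O(t^{-\alpha\lambda})$. Its last hidden layer consists of exponentially many spike functions, of which at most $t+1$ are nonzero at any input. Its first layer, however, has exponentially many nonzero neurons. One may ask whether all layers can be as sparse as the last, how much depth this takes, and whether still fewer active neurons would suffice.

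Sparse activation is observed in trained networks [11]. For one hidden layer, its effect on learnability and Rademacher complexity is studied in [3, 10]. Approximation with a small active part is studied in [5] for Lipschitz functions and in [7] for operators. In both works a discontinuous router, separate from the network layers, selects that part. Here the selection must be made by the ReLU neurons themselves, and these are counted. We know of no matching upper and lower bounds for functionals in this model.

We show that if at most $k$ neurons are active in each of $J$ hidden layers and $\alpha>13(J-1)$, then the optimal error is of order
$$\big[k^{J-1}(\log k)^{\alpha-(J-1)}\big]^{-\lambda}.$$
Thus each additional layer replaces one factor $\log k$ by a factor $k$. For every $\alpha$, one hidden layer gives a logarithmic rate, two give an algebraic rate, and the best rate over all depths is $k^{-\alpha\lambda}$. The dimensions used in the proofs grow with $k$, so the main work is to control their effect.

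Section 2 defines the networks and Section 3 states the results. Section 4 proves three finite-dimensional propositions and derives the theorems from them. Section 5 discusses what remains open, and the Appendix proves a discretization lemma.

## 2 Definition of sparsely activated functional networks

We use the networks of [15]. Let $1\le p\le\infty$, with conjugate exponent $p'$. We write $|\cdot|_1$ and $|\cdot|_\infty$ for vector norms and $\|\cdot\|_0$ for the number of nonzero entries.

**Definition 1 (Functional net).** A functional net of depth $J$ is a functional $\Theta(f)=\mathbf a\cdot\Phi_J(f)$ on $L^p([-1,1]^s)$, where
$$\Phi_0(f)=\Big(\int fv_i\Big)_{i=1}^{d_0},\qquad \Phi_j(f)=\sigma\big(W_j\Phi_{j-1}(f)+\mathbf b_j\big),\quad j=1,\dots,J.$$
Here $v_i\in L^{p'}([-1,1]^s)$, and the matrices $W_j$ and vectors $\mathbf b_j,\mathbf a$ have arbitrary finite sizes. The total number of their nonzero entries is denoted by $M$.

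**Definition 2 ($k$-active net).** The net is $k$-active on a set $K$ if $\|\Phi_j(f)\|_0\le k$ for all $f\in K$ and $1\le j\le J$. The same term is used for classical nets on subsets of $\mathbb R^d$, where $\Phi_0(x)=x$.

**Remark 1.** The widths, the number $d_0$ and the magnitudes of the weights are unrestricted. All parts of the net, including the $v_i$, may depend on the target functional. Our constructions use at most $k$ functions $v_i$, which are bounded and independent of the target.

## 3 Main results on rates of approximation

### 3.1 Input functions and target functionals

Let $\beta>0$ and $\alpha=\beta/s$. Let $K$ be the unit ball of the space $C^\beta([-1,1]^s)$ of functions whose derivatives of order $r=\lceil\beta\rceil-1$ satisfy a Hölder condition of order $\beta-r$. Put
$$\omega_F(t)=\sup\{|F(f)-F(g)|:\|f-g\|_p\le t\}.$$
For $0<\lambda\le1$, let $\mathcal F_\lambda$ consist of the functionals with $\omega_F(t)\le t^\lambda$ for all $t>0$. This is the setting of [15, Theorem 2]. We study
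$$E_J(k)=\sup_{F\in\mathcal F_\lambda}\ \inf_\Theta\ \sup_{f\in K}|F(f)-\Theta(f)|,$$
where $\Theta$ ranges over the functional nets of depth at most $J$ that are $k$-active on $K$. The constants below may depend on $s,\beta,\lambda$, but not on $k$.

### 3.2 Rates in terms of active neurons

We begin with the lower bounds.

**Theorem 1.** *For all $\beta>0$, $J\ge1$ and $k\ge2$,*

*(a) $E_J(k)\ge c\,k^{-\alpha\lambda}$, with $c>0$ independent of $J$;*

*(b) $E_J(k)\ge c_J\big[k^{J-1}(\log k)^{\alpha-J+1}\big]^{-\lambda}$, with $c_J>0$.*

The second bound is attained, including its logarithmic factor, when the inputs are smooth enough.

**Theorem 2.** *Fix $J\ge1$. If $\alpha>13(J-1)$, then, as $k\to\infty$,*
$$E_J(k)\asymp\big[k^{J-1}(\log k)^{\alpha-J+1}\big]^{-\lambda}.\tag{1}$$
*If $\alpha\le13$, one still has $E_2(k)=O(k^{-\alpha\lambda/14})$.*

A smoothness assumption that grows linearly in $J$ is necessary, since Theorem 1(a) contradicts (1) when $\alpha<J-1$. The next theorem needs no such assumption.

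**Theorem 3.** *Let $\beta>0$.*

*(a) For every $k\ge4$ and $F\in\mathcal F_\lambda$ there is a functional net $\Theta$, $k$-active on $K$, with*
$$J\le C\log k,\qquad M\le e^{Ck},\qquad \sup_K|F-\Theta|\le Ck^{-\alpha\lambda}.$$
*Consequently $\inf_J E_J(k)\asymp k^{-\alpha\lambda}$.*

*(b) For fixed $J\ge3$, one has $E_J(k)=O(k^{-\lambda\theta})$ for every $\theta<\frac{J-2}{J-1}\min\{J-1,\alpha\}$.*

In [15] the error $O(t^{-\alpha\lambda})$ is reached with depth $t^2+t+1$ and $e^{O(t\log t)}$ weights. Theorem 3(a) reaches it with depth $O(\log t)$, $e^{O(t)}$ weights and $O(t)$ active neurons in every layer. By Theorem 1(a), no choice of depth or width reduces the last quantity to $o(t)$.

For infinitely smooth inputs we obtain the exponent at every depth.

**Corollary 1.** *Replace $K$ by an infinite-dimensional convex set that is bounded in $C^\beta([-1,1]^s)$ for each $\beta>0$. Then $E_J(k)=k^{-\lambda(J-1)+o(1)}$ for every fixed $J\ge1$.*

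## 4 Lower bounds and constructions for sparsely activated networks

Below, $|A|$ denotes the volume of $A$, and Lipschitz constants on $\mathbb R^D$ refer to $|\cdot|_\infty$. The positive constants $c,C$ may change from line to line.

### 4.1 Passing between functions and vectors

The following lemma uses standard multiscale estimates and is proved in the Appendix.

**Lemma 1.** *(i) For each $d\in\mathbb N$ there is a linear map $x\mapsto f_x$ on $\mathbb R^d$ that sends $[-1,1]^d$ into $K$ and satisfies $\|f_x\|_p\ge c\,d^{-\alpha-1}|x|_1$.*

*(ii) Let $0<\gamma<\alpha$, $d\in\mathbb N$ and $R\ge1$. Put*
$$\epsilon=\frac{d^{-\alpha}}R,\qquad D=\big\lfloor dR^{1/(\alpha-\gamma)}\big\rfloor,\qquad N_i=\begin{cases}R(d/i)^{\alpha+\gamma},&i\le d,\\ R(d/i)^{\alpha-\gamma},&i>d,\end{cases}\tag{2}$$
*and $Y=\prod_{i\le D}[0,N_i]$. There is a map $y:K\to Y$, each component of which is a constant plus an integral against a bounded function, with the following property. For every $F\in\mathcal F_\lambda$ there is a $1$-Lipschitz function $G$ on $\mathbb R^D$ such that*
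$$|F(f)-\delta\,G(y(f))|\le\delta\quad(f\in K),\qquad \delta=C\epsilon^\lambda.$$
*The constants do not depend on $d$ or $R$.*

To obtain the error $O(\epsilon^\lambda)$, it therefore suffices to approximate every $1$-Lipschitz function on $Y$ within an absolute constant.

### 4.2 Finding sets that no network separates

A $k$-active layer may have arbitrarily many neurons and linear regions. The next lemma shows that one of its regions is nevertheless large.

**Lemma 2.** *There is an absolute constant $c_1\in(0,1)$ with the following property. Let $1\le d\le k$ and let $\Omega\subset\mathbb R^d$ be a convex body. Let $\ell_\nu$ be finitely many affine functions, at most $k$ of which are positive at any point of $\Omega$. Then all the $\sigma(\ell_\nu)$ are affine on some convex body $\Omega'\subset\Omega$ with*
$$|\Omega'|\ge(c_1d/k)^d|\Omega|.$$

*Proof.* Since $\int_\Omega|\Omega\cap(2x-\Omega)|\,dx=2^{-d}|\Omega|^2$, there is a centrally symmetric convex body $B$ with
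$$B\subset\Omega,\qquad |B|\ge2^{-d}|\Omega|.\tag{3}$$
Take its center as the origin and discard the constant $\ell_\nu$. Let $Z,U$ be independent and uniform in $B$. Put $h=d/(8k)$ and $X=Z/4+hU\in B$. We bound the entropy of the signs of the $\ell_\nu(X)$, given $Z$.

Fix $\nu$ and write its zero set as $\{w\cdot x=b\}$ with $b\ge0$. Scale $w$ so that the density $\varphi$ of $w\cdot Z$ satisfies $\varphi(0)=1$. Marginals of log-concave functions are log-concave [14]. Hence $\varphi$ is even and nonincreasing on $[0,\infty)$, and $T(t)=\Pr(w\cdot Z>t)$ is log-concave. As $T(0)=1/2$ and $T'(0)=-1$,
$$2T(t)\le e^{-2t},\qquad 2T(mt)\le(2T(t))^m\qquad(t\ge0,\ m\ge1).\tag{4}$$

Given $Z$, the less likely sign of $\ell_\nu(X)$ has probability $\pi_\nu=T(|b-w\cdot Z/4|/h)$. We claim that
$$\mathbb E\sqrt{\pi_\nu}\le42h\,T(b).\tag{5}$$
By (4), $\int_{\mathbb R}T(|b-t/4|/h)^{1/2}dt\le8h$. If $b\le1/4$, then $T(b)\ge1/4$, and (5) follows from $\varphi\le1$.

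Let $b>1/4$. The event $w\cdot Z\ge2b$ contributes at most $8h\varphi(2b)\le8hT(b)/b\le32hT(b)$. On its complement, (4) gives
$$\sqrt{\pi_\nu}\le(2T(b))^{1/(4h)}\le2T(b)\,e^{1/2-1/(8h)}\le10h\,T(b).$$
This proves (5).

We have $T(b)\le\Pr(\ell_\nu(Z)>0)$, and these probabilities sum over $\nu$ to at most $k$. A binary variable with probabilities $t,1-t$ has entropy at most $2\sqrt t$. By subadditivity, the conditional entropy of the sign vector is at most $84hk\le11d$.

For some value of $Z$, therefore, some sign vector has conditional probability at least $e^{-11d}$. The points of $B$ with these signs form a convex set of volume at least $e^{-11d}h^d|B|$. Its closure is the required body, with $c_1=e^{-11}/16$. ∎

We use two facts from Vapnik–Chervonenkis theory.

* **(F1)** If $g$ ranges over an $m$-dimensional linear space of functions, the sets $\{g>0\}$ cut at most $(n+1)^m$ subsets from any $n$ points [1, Chapter 3].
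* **(F2)** Suppose a family of sets cuts at most $S$ subsets from any $2n$ points. Let $\mu_n$ be the empirical measure of $n$ independent samples from $\mu$. The probability that some member $A$ has $\mu(A)-\mu_n(A)>\eta\sqrt{\mu(A)}$ is at most $4Se^{-n\eta^2/4}$ [2].

**Proposition 1.** *Let $J\ge1$ and $1\le d\le k$. There are finite sets $A_0,A_1\subset[0,1]^d$ with*
$$|x-x'|_1\ge c_J\,d\,(d/k)^{J-1}k^{-2/d}\qquad(x\in A_0,\ x'\in A_1)$$
*such that no classical net $H$ of depth at most $J$ that is $k$-active on $[0,1]^d$, and no $t\in\mathbb R$, satisfy $H\le t$ on $A_0$ and $H>t$ on $A_1$. The constant $c_J>0$ depends only on $J$.*

*Proof.* We proceed in three steps.

**Step 1. Every such net is small and shallow on a large polytope.** Apply Lemma 2 successively to all hidden layers except the last, and then apply (3). This gives a symmetric convex body $B\subset[0,1]^d$ on which the pre-activations of the last layer are affine, with
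$$|B|\ge2^{-d}(c_1d/k)^{d(J-1)}.$$
Take its center as the origin for the moment. A neuron of the last layer that is positive at $x\in B/2$ is positive on at least half of $x+B/2\subset B$. Hence at most $2^{d+1}k$ of these neurons are nonzero somewhere on $B/2$.

The polar body of $B$ has a $\frac12$-net $\mathcal N$, in its own norm, with at most $5^d$ elements. The polytope $\Pi=\{x:u\cdot x\le\frac14\ \text{for all }u\in\mathcal N\}$ satisfies $B/4\subset\Pi\subset B/2$.

Put $v=8^{-d}(c_1d/k)^{d(J-1)}$. Call a pair $(\Pi,S)$ *admissible* if

* $\Pi\subset[0,1]^d$ is an intersection of at most $5^d$ closed half-spaces and $|\Pi|\ge v$;
* $S$ is a constant plus a linear combination of at most $2^{d+1}k$ functions $\sigma(\ell)$ with $\ell$ affine.

We have shown that $H-t=S$ on $\Pi$ for some admissible pair.

**Step 2. We count admissible pairs on $n$ points.** Apply (F1) to each half-space of $\Pi$ and to each neuron of $S$. Once the set of points activating each neuron is fixed, the values of $S$ range over a linear space of dimension at most $(d+1)2^{d+1}k+1$, to which (F1) applies again. Thus $\Pi$ and $\{S>0\}$ cut out at most $(n+1)^V$ pairs of subsets, where
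$$V=(d+1)(5^d+2^{d+2}k)+1\le30^dk.$$

**Step 3. We choose the two sets at random.** Let $n=\lceil A^dk^2/v\rceil$ and $m=\lceil\log n\rceil+4$. Since $m\le C_Jd\log(Ak)$ for $A\ge2$, we can fix $A$, depending only on $J$, so that
$$nv\ge100Vm^2.\tag{6}$$
Draw $n$ independent uniform points from $[0,1]^d$. By (F2) with $\eta=\sqrt v/2$, the probability that some admissible $\Pi$ contains fewer than $nv/2$ of them is at most $4(2n+1)^Ve^{-nv/16}<1/2$.

Put $r=\frac12e^{-3}n^{-1/d}$ and join two points when their $|\cdot|_1$-distance is at most $dr$. A ball of this radius has volume $b\le(2er)^d\le e^{-2}/n$. The expected number of trees with $m$ vertices in the resulting graph is at most
$$\binom nm m^{m-2}b^{m-1}\le en\,(enb)^{m-1}\le e^{-2}.$$
We can therefore fix the points so that all components have fewer than $m$ vertices and every admissible $\Pi$ meets at least $nv/(2m)$ components.

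Assign each component to $A_0$ or $A_1$ by an independent fair coin. By Step 2 and (6), the probability that, for some admissible pair, $\{S>0\}$ agrees with $A_1$ on the sample points in $\Pi$ is at most
$$(n+1)^V2^{-nv/(2m)}<1.$$
Choose an assignment for which this does not happen. By Step 1, no net separates $A_0$ from $A_1$. Their distance exceeds $dr$, and $r\ge c_J(d/k)^{J-1}k^{-2/d}$. ∎

### 4.3 Constructing networks with few active neurons

For $\mathbf h=(h_1,\dots,h_D)\in(0,\infty)^D$, let $\mathcal S(\mathbf h)$ be the space of sums $\sum_ig_i(y_i)$, where $g_i$ is continuous and is affine between consecutive points of $h_i\mathbb Z$. The first layers of our networks make this whole space available.

**Lemma 3.** *Let $L\ge0$ and let $q_i\in\mathbb N$ satisfy $N_i\le h_iq_i^L$. There are $L$ hidden layers such that every $g\in\mathcal S(\mathbf h)$ agrees on $Y=\prod_i[0,N_i]$ with an affine function of the last of them (of the input, if $L=0$). Each layer has width at most $2\sum_iq_i^L$ and at most $2\sum_iq_i$ active neurons at each point of $Y$.*

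*Proof.* We treat the coordinates in parallel, so consider one variable rescaled to $[0,1]$. Suppose that every linear spline on the grid $q^{-l}\mathbb Z$ is an affine function of layer $l$. This is true for $l=0$.

Let $\psi_a$ be the hat function at a node $a$, and let $\psi_{a^-}$ be the hat function at the preceding node, or zero if $a=0$. Let layer $l+1$ consist of the neurons
$$\sigma\big((q-j)\psi_a-j\psi_{a^-}\big),\qquad 0\le j<q.$$
Each vanishes where $\psi_a$ does, so at most $2q$ are active. For $j=0$ we recover the old hat functions. For $j\ge1$ and $a>0$, the neuron has exactly one kink off the old grid, at $a^-+jq^{-l-1}$. Hence these $q(q^l+1)$ neurons span the splines on $q^{-l-1}\mathbb Z$. ∎

Two further layers suffice to approximate a Lipschitz function. The construction uses diagonally shifted systems of cubes, an idea familiar from Kolmogorov's superposition theorem [6].

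**Proposition 2.** *Let $Q_1,\dots,Q_D$ be powers of two with $\sum_i2/Q_i<1$. Put $Q=\max_iQ_i$ and $h_i=1/Q_i$. Every $1$-Lipschitz $G$ can be approximated within $3/2$ on $Y$ by a layer of neurons $\sigma(g)$, $g\in\mathcal S(\mathbf h)$, followed by one more hidden layer. Both layers have width at most $2Q\prod_i(N_i+2)$ and at most $Q$ active neurons at each point of $Y$.*

*Proof.* Note that $Q_i\ge4$. For $u=0,\dots,Q-1$, take the open unit cubes $U$ of the lattice $u\mathbf h+\mathbb Z^D$ that meet $Y$. Let $\prod_iU_i^-$ be the closed box obtained by shortening the $i$-th side of $U$ by $h_i$ at both ends. The neuron
$$\psi_U(y)=\sigma\Big(1-\sum_i\operatorname{dist}(y_i,U_i^-)/h_i\Big)$$
equals $1$ on this box and vanishes outside $U$. At most $Q$ of these neurons are active at a point.

For $y\in Y$, at most $2Q/Q_i$ values of $u$ satisfy $\operatorname{dist}(y_i,uh_i+\mathbb Z)<h_i$. Some $u$ satisfies this for no $i$, and therefore $\sum_U\psi_U(y)\ge1$.

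Label $U$ by the integer part $n_U$ of the value of $G$ at its center. The labels of the cubes containing $y$ differ from one another by at most $1$, and from $G(y)$ by at most $3/2$. For each label $n$, put
$$t_n=\sum_{n_U=n}\psi_U-\sum_{n_U\ne n}\psi_U,\qquad w_n=\sigma(t_n+\tfrac12)-\sigma(t_n-\tfrac12).$$
If no active cube has label $n$, then $t_n\le-1$ and both neurons vanish. If only the label $n$ is active, then $w_n=1$. If $n$ and $n+1$ are active, then $t_{n+1}=-t_n$, so $w_n+w_{n+1}=1$. Thus at most four neurons of the second layer are active, and $|G-\sum_n n\,w_n|\le3/2$. ∎

The second of these layers only normalizes the first, and spending it costs a power of $k$. The next proposition does without it. Independent sampling alone is too inaccurate for this purpose. We therefore keep the sampling error small in the Lipschitz seminorm, so that it can be approximated in turn. Sampling from a Fourier representation goes back to Barron [4], who uses an argument of Maurey.

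**Proposition 3.** *Let $N\ge1$, $\mathbf h\in(0,\infty)^D$, and*
$$\Gamma=D+\sum_i\frac1{h_i},\qquad P\ge\max\Big\{2,\ \log(N\Gamma),\ \prod_i(1+6h_i)\Big\}.$$
*For every $1$-Lipschitz $G$ on $\mathbb R^D$ there is a finite sum $H=\sum_\nu a_\nu\sigma(g_\nu)$, $g_\nu\in\mathcal S(\mathbf h)$, with $|G-H|\le31$ on $[0,N]^D$. At most $P^{C_1}D\Gamma^6$ of the $g_\nu$ are positive at any point of this cube, where $C_1$ is an absolute constant.*

*Proof.* Write $A\preceq B$ if $A\le P^CB$ for an absolute constant $C$. It suffices to prove the following claim.

*There are a sum $H$ of the stated form, with $\preceq D\Gamma^6$ active terms at each point of the cube, and a $\frac12$-Lipschitz $G'$ on $\mathbb R^D$, such that $|G-H-G'|\le15$ on the cube.*

Indeed, apply the claim next to $2G'$, and continue for a total of $\lceil\log_2N\rceil\preceq1$ rounds. The errors add up to at most $30$. The remaining function is $1/N$-Lipschitz, so on the cube it is within $1$ of a constant, which costs one neuron. For the same reason we may assume $G(0)=0$. We prove the claim in five steps.

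**Step 1. We construct a partition of unity.** Put $n_i=\lceil1/h_i\rceil$ and $w=\prod_in_i^{-1}$. For $a\in\prod_ih_i\mathbb Z$, define
$$u_{a,i}(y)=\min\Big\{1,\ \frac{\operatorname{dist}\big(y_i,[a_i,a_i+(n_i-1)h_i]\big)}{h_i}\Big\},\qquad \theta_a=\prod_i\cos^2\Big(\frac\pi2u_{a,i}\Big).$$
The function $\theta_a$ vanishes outside the first of the two boxes
$$B_a=\prod_i[a_i-h_i,\ a_i+n_ih_i],\qquad B_a^*=\prod_i\big(a_i-2h_i,\ a_i+(n_i+1)h_i\big).$$
Also $B_a\subset a+[-P,P]^D$. On a grid interval of the $i$-th variable, $n_i-1$ translates of the $i$-th factor equal $1$, two more add up to $1$, and the others vanish. Hence
$$\sum_aw\,\theta_a=1,\qquad \sum_aw\,\mathbf 1_{B_a^*}\le\prod_i(1+3/n_i)\le P.\tag{7}$$

**Step 2. We approximate $G$ on each box by cosines.** Call $i$ *coarse* if $h_i>1$. There are at most $P$ coarse indices. For all other indices, $|y_i-a_i|\le2$ on $B_a$. Write $y=(y',y'')$, where $y'$ collects the coarse coordinates.

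Let $\tilde G(y')=G(y',a'')-G(a)$ if $|y_i-a_i|\le h_i+2$ for all coarse $i$, and let $\tilde G(y')=0$ otherwise. Since $2h_i+4\le1+6h_i$ for coarse $i$, we have $\|\tilde G\|_\infty\le P$ and $\|\tilde G\|_1\le P^2$.

Let $\kappa$ be the convolution of $\sigma(1-|t|)$ with the Fejér kernel $(1-\cos P^2t)/(\pi P^2t^2)$. It is a probability density with mass at most $2/P^2$ outside $[-2,2]$. Its Fourier transform is nonnegative, is supported in $[-P^2,P^2]$, and satisfies $\frac1{2\pi}\int\hat\kappa=\kappa(0)\le1$.

Let $G_a$ be $G(a)$ plus the convolution of $\tilde G$ with $\kappa$ in each coarse variable. If there is no coarse variable, put $G_a=G(a)$. On $B_a$, freezing $y''$ costs at most $2$, the central part of the kernel costs at most $2$, and its tails cost at most $2P\cdot P\cdot2/P^2=4$. Thus
$$G_*=\sum_aw\,\theta_aG_a\quad\text{satisfies}\quad|G-G_*|\le8.\tag{8}$$
By Fourier inversion, $G_a-G(a)$ is an integral of functions $\cos(\xi\cdot y+b)$ with $|\xi|_1\le P^3$, against a positive measure of mass at most $P^2$.

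**Step 3. We decompose $G_*$ into scales.** Let $\tau$ run through $1,2,4,\dots,\tau_*$, where $N\le\tau_*<2N$. Apply Step 2 to $G(\tau\,\cdot)/\tau$ and scale back. This gives functions $G_a^\tau$, with $G_a^1=G_a$, such that $G_a^\tau-G(\tau a)$ is an integral of cosines with $|\xi|_1\le P^3/\tau$ and mass at most $\tau P^2$. Put $G_a^{2\tau_*}=0$. By (7), telescoping gives
$$G_*(y)=\sum_\tau\sum_{a,\tilde a}w^2\,\theta_a\Big(\frac y\tau\Big)\theta_{\tilde a}\Big(\frac y{2\tau}\Big)\big(G_a^\tau(y)-G_{\tilde a}^{2\tau}(y)\big).$$

Associate with each term the boxes
$$B=\tau B_a\cap2\tau B_{\tilde a},\qquad B^*=\tau B_a^*\cap2\tau B_{\tilde a}^*.$$
Keep only the finitely many terms for which $B$ meets the cube. For these, $|G(\tau a)-G(2\tau\tilde a)|\le3P\tau$, and at the top scale $|G(\tau_*a)|\le2P\tau_*$. Constants are multiples of cosines with frequency zero. Hence on the cube
$$G_*(y)=\int\tau\,\theta_a\Big(\frac y\tau\Big)\theta_{\tilde a}\Big(\frac y{2\tau}\Big)\cos\big(\xi\cdot(y-\tau a)+b\big)\,d\mu(\zeta).\tag{9}$$
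Here $\mu$ is a finite positive measure on tuples $\zeta=(\tau,a,\tilde a,\xi,b)$ with $|\xi|_1\le P^3/\tau$ and $|b|\le\pi$. Each triple $(\tau,a,\tilde a)$ has mass $\preceq w^2$, and there are $\preceq1$ scales. So (7) gives
$$\mu\{\zeta:y\in B^*\}\preceq1\qquad(y\in\mathbb R^D).\tag{10}$$

**Step 4. We replace the integrand by localized neurons.** Fix $\zeta$, and list the functions $u_{a,i}(y/\tau)$ and $u_{\tilde a,i}(y/(2\tau))$ as $u_1,\dots,u_{2D}$. Let $\eta_j$ be independent variables with values $-1,0,1$ and probabilities $\frac14,\frac12,\frac14$. Let $\bar y$ be the coordinatewise projection of $y$ onto $B$, and put
$$\phi(y)=\xi\cdot(\bar y-\tau a)+b+\pi\sum_j\eta_ju_j(y).$$
The characteristic function of $\eta_j$ at $\pi u$ is $\cos^2(\pi u/2)$. Therefore the integrand in (9) equals $\tau\,\mathbb E_\eta\cos\phi(y)$. Moreover $\phi\in\mathcal S(\mathbf h)$, $|\phi|\preceq\Gamma$ and $\operatorname{Lip}\phi\preceq\Gamma/\tau$.

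Let $T=P^{C_0}\Gamma$, where the absolute constant $C_0$ is fixed below and is large enough that $|\phi|\le T$. Define
$$z(y)=3T\sum_i\frac{|y_i-\bar y_i|}{\tau h_i}\in\mathcal S(\mathbf h).$$
Then $z=0$ on $B$, $z\ge3T$ outside $B^*$, and $\operatorname{Lip}z\le3T\Gamma/\tau$. Fix a smooth function $\chi$ that equals $0$ on $(-\infty,-2]$ and $1$ on $[-1,\infty)$. Put
$$\rho(t)=\chi(t/T)\cos t,\qquad e_\zeta=\tau\,\mathbb E_\eta\big[\rho(\phi-z)-\cos\phi\big].$$
The continuous function $e_\zeta$ vanishes on $B$ and outside $B^*$.

Near any point outside $B$, some $u_j$ is identically $1$. Averaging over this $\eta_j$ annihilates $\cos\phi$ and replaces $\rho$ by
$$\frac{\rho(t-\pi)+2\rho(t)+\rho(t+\pi)}4=\frac{\cos t}4\Big[2\chi\Big(\frac tT\Big)-\chi\Big(\frac{t-\pi}T\Big)-\chi\Big(\frac{t+\pi}T\Big)\Big].$$
The derivative of this function is $O(T^{-2})$. Hence $\operatorname{Lip}e_\zeta\preceq T^{-2}\cdot T\Gamma=\Gamma/T$, with an implied exponent independent of $C_0$. By (10), the same bound holds for $e=\int e_\zeta\,d\mu$. Fix $C_0$ so that $\operatorname{Lip}e\le\frac14$.

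Since $\phi-z\le T$, Taylor's formula gives
$$\rho(\phi-z)=\int_{-2T}^T\rho''(t)\,\sigma(\phi-z-t)\,dt.$$
Let $\tilde\mu$ be the product of $\mu$, the law of $\eta$, and Lebesgue measure on $[-2T,T]$. On the cube,
$$U:=G_*+e=\int\psi\,d\tilde\mu,\qquad \psi=\tau\rho''(t)\,\sigma(\phi-z-t).$$
Each $\psi$ vanishes outside its box $B^*$, and $\rho''$ is bounded by an absolute constant. Thus there are $\Lambda,m\ge1$ with
$$\operatorname{Lip}\psi\le\Lambda\preceq\Gamma^2,\qquad \sup_y\tilde\mu\{y\in B^*\}\le m\preceq\Gamma.\tag{11}$$

**Step 5. We sample the neurons.** For each $i$, choose a $1/(m\Lambda)$-dense subset of $[0,N]$. Add to it the points of $h_i\mathbb Z\cap[0,N]$ and one point from each component of their complement in $[0,N]$. This takes at most $CN(m\Lambda+\Gamma)$ points. The product $\mathcal X$ of these sets satisfies $\log\#\mathcal X\preceq D$. Every point of the cube lies in exactly the same boxes $B^*$ as some point of $\mathcal X$.

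Take a Poisson process with intensity $n\tilde\mu$, and let $H=n^{-1}\sum\psi$, summed over its points. Suppose that $\varphi$ is a function on the parameter space with $|\varphi|\le1$, vanishing outside a set of measure $2m$. For $|r|\le1$,
$$\mathbb E\exp\Big(r\sum\varphi-rn\int\varphi\,d\tilde\mu\Big)=\exp\Big(n\int(e^{r\varphi}-1-r\varphi)\,d\tilde\mu\Big)\le e^{2mnr^2}.$$
Markov's inequality then gives, for $0<x\le1$,
$$\Pr\Big(\Big|\frac1n\sum\varphi-\int\varphi\,d\tilde\mu\Big|>x\Big)\le2e^{-nx^2/(8m)}.$$

Use this with $x=1/(4\Lambda)$ for the functions
$$\mathbf 1_{B^*}(y)\quad\text{and}\quad\frac{\psi(y)-\psi(\tilde y)}{\Lambda|y-\tilde y|_\infty}\qquad(y,\tilde y\in\mathcal X,\ y\ne\tilde y).$$
For $n=128m\Lambda^2\log(8(\#\mathcal X)^2)$, a union bound gives a realization with two properties:

* Every point of the cube lies in at most $2mn$ sampled boxes. By (11), $2mn\preceq D\Gamma^6$.
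* The function $U-H$ is $\frac14$-Lipschitz on $\mathcal X$.

Extend $(U-H)|_{\mathcal X}$ to a $\frac14$-Lipschitz function $e'$ on $\mathbb R^D$ by McShane's theorem [12]. On the cube, $U$ is $2m\Lambda$-Lipschitz and $H$ is $4m\Lambda$-Lipschitz. The density of $\mathcal X$ therefore gives $|U-H-e'|\le7$. Together with (8), this proves the claim with $G'=e'-e$. ∎

### 4.4 Proof of main results

*Proof of Theorem 1.* (a) Let $d=5k$ and restrict a $k$-active net to the functions $f_x$ of Lemma 1(i). Its nonconstant first-layer pre-activations have the form $w_\nu\cdot x+b_\nu$ with $w_\nu\ne0$. The first layer, and hence the net, is constant on the polytope
$$\big\{x\in[-\tfrac12,\tfrac12]^d:\ |w_\nu\cdot x|\le\sigma(-b_\nu)\text{ for all }\nu\big\},$$
which contains $0$. Let $x$ be one of its vertices.

At most $2k$ of these neurons have $b_\nu\ge0$, because each is active at $u$ or $-u$ for a generic $u\in[-1,1]^d$. (This antipodal count also appears in [10].) At most $2k$ constraints with $b_\nu<0$ are tight at $x$, because each corresponding neuron is active at $2x$ or $-2x$.

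The tight constraints at a vertex have rank $d$. Hence at least $k$ coordinates of $x$ equal $\pm\frac12$, and $\|f_x\|_p\ge ck^{-\alpha}$. Since $\Theta(f_x)=\Theta(0)$, the functional $F(f)=\|f\|_p^\lambda$ proves (a).

(b) Apply Proposition 1 with $d=\lceil\log k\rceil$, so that $k^{-2/d}\ge e^{-2}$. Both sets are nonempty, since otherwise a constant would separate them. Define
$$F(f)=\min_{x\in A_0}\|f-f_x\|_p^\lambda.$$
Then $F\in\mathcal F_\lambda$. We have $F(f_x)=0$ on $A_0$ and $F(f_x)\ge\delta^\lambda$ on $A_1$, where $\delta=c_Jd^{-\alpha}(d/k)^{J-1}$. A net with error below $\delta^\lambda/2$ would separate the two sets. Hence $E_J(k)\ge\delta^\lambda/2$. ∎

*Proof of Theorem 2.* Only the upper bounds remain. Put $L=J-1$ and suppose $\alpha>13L$. Choose $\gamma\in(0,\alpha)$ so small that
$$(13+6\gamma)L<\alpha-\gamma,\qquad\text{and}\qquad \alpha-1-2\gamma>L\ \text{ if }L\ge1.\tag{12}$$
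For a small constant $c_0>0$ and large $k$, use (2) with
$$d=\lceil c_0\log k\rceil,\qquad q=\lfloor c_0k/d\rfloor,\qquad R=q^L.$$
Then $\epsilon\asymp k^{-L}(\log k)^{L-\alpha}$. By (12), $D^{13+6\gamma}\le k^{1-\eta}$ for large $k$, with some $\eta>0$ independent of $c_0$. Set
$$\begin{aligned}h_i&=(d/i)^{\alpha+\gamma},&q_i&=q&&(i\le d),\\ h_i&=(d/i)^{1+\gamma},&q_i&=\big\lceil q\,(d/i)^{(\alpha-1-2\gamma)/L}\big\rceil&&(d<i\le D).\end{aligned}$$
The second range is empty when $L=0$. In both ranges $N_i\le h_iq_i^L$.

By (12), $2\sum_iq_i\le Cqd+2D\le k$ when $c_0$ is small and $k$ is large. Lemma 3 therefore supplies $L$ layers that are $k$-active on $Y$.

For the last layer, use Proposition 3 with $N=N_1$. We have $\Gamma\le2D^{2+\gamma}$, $\log(N\Gamma)=O(\log k)$, and
$$\prod_i(1+6h_i)\le7^d\,(d^d/d!)^{\alpha+\gamma}\,e^{6d/\gamma}\le e^{C_2d},$$
where $C_2$ is independent of $c_0$. For large $k$ we may take $P=k^{2C_2c_0}$. If $c_0$ is small enough, the number of active neurons in the last layer is at most
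$$64P^{C_1}D^{13+6\gamma}\le64\,k^{2C_1C_2c_0+1-\eta}\le k.$$
Lemma 1(ii) now gives $E_J(k)=O(\epsilon^\lambda)$, which proves (1).

For $J=2$ and $\alpha\le13$, take $d=1$, $R=k^{\alpha/14}$, $h_i=i^{-1-\gamma}$ and $q_i=\lceil N_i/h_i\rceil$. For small $\gamma$ we again have $D^{13+6\gamma}\le k^{1-\eta}$, and we may take $P=O(\log k)$. The elementary bound
$$\sum_{i\le D}i^t\le\log(eD)\max\{1,D^{t+1}\}\qquad(t\in\mathbb R)\tag{13}$$
gives $\sum_iq_i\le C\log k\cdot\max\{R,D^{2+\gamma}\}=o(k)$. Both layers are $k$-active for large $k$, and $\epsilon=k^{-\alpha/14}$. ∎

*Proof of Theorem 3.* (a) Use (2) with $\gamma=\alpha/2$, $R=1$ and $d=D=\lfloor k/4\rfloor$. Let every $Q_i$ be the power of two $Q\in(2D,4D]$. Apply Lemma 3 with $q_i=2$ and $L=\lceil\log_2(QN_1)\rceil=O(\log k)$, followed by Proposition 2.

Every layer has at most $4D\le k$ active neurons, and $\epsilon\asymp k^{-\alpha}$. Since
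$$\prod_i(N_i+2)\le3^d(d^d/d!)^{\alpha+\gamma}\le e^{Cd},$$
all widths, and hence $M$, are at most $e^{Ck}$. The final assertion follows from Theorem 1(a).

(b) Put $L=J-2$, $d=1$ and $R=D^{\alpha-\gamma}$ for an integer $D$. Let $Q_i$ be the power of two in $(2i\log(eD),\,4i\log(eD)]$, so that $\sum_i2/Q_i<1$. Let $q_i=\lceil(Q_iN_i)^{1/L}\rceil$. By (13), Lemma 3 and Proposition 2 give a net of depth $J$ with at most
$$C\log^2(eD)\,D^{\max\{\alpha,L+1\}/L}$$
active neurons per layer. We may therefore take $D=k^{L/\max\{\alpha,L+1\}-o(1)}$. Since $\epsilon=D^{-(\alpha-\gamma)}$ and $\gamma$ can be arbitrarily small, (b) follows. ∎

*Proof of Corollary 1.* The set lies in a multiple of the unit ball of $C^\beta$ with $\beta>13(J-1)s$. After rescaling, Theorem 2 gives $E_J(k)=O(k^{-\lambda(J-1)})$.

For each fixed $d$, the set also contains an injective affine image of $[0,1]^d$. Proposition 1 and the proof of Theorem 1(b) give $E_J(k)\ge c\,k^{-\lambda(J-1+2/d)}$ for $k\ge d$, with $c$ independent of $k$. Since $d$ is arbitrary, the result follows. ∎

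## 5 Discussion

We have determined how far the rate in [15] improves when only active neurons are counted. It becomes $k^{-\alpha\lambda}$, and no better, when the depth is free. At a fixed depth with $\alpha>13(J-1)$ it is given by (1), so successive depths have different rates.

The exact order at fixed depth remains open for $\alpha\le13(J-1)$. For $J\ge3$, Theorems 1 and 3(b) determine its exponent within the factor $(J-2)/(J-1)$. The number $13$ comes from the bound $D\Gamma^6$ in Proposition 3 and has not been optimized. We do not know whether some fixed depth attains $k^{-\alpha\lambda}$. Finally, the number of active neurons is not a running time: the networks still store exponentially many weights, and we have not estimated the cost of finding the active ones.

## 6 Appendix

*Proof of Lemma 1.* (i) Let $m=\lceil d^{1/s}\rceil$. Divide $[-1,1]^s$ into $m^s$ congruent cubes and choose $d$ of their centers $t_i$. Fix a nonzero $\varphi\in C_c^\infty((-1,1)^s)$ and put
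$$f_x=c\,m^{-\beta}\sum_{i=1}^dx_i\,\varphi(m(\cdot-t_i)).$$
The supports are disjoint. For small $c$ we thus have $f_x\in K$ whenever $|x|_\infty\le1$, and $\|f_x\|_p\ge2^{-s}\|f_x\|_1\ge c'm^{-\beta-s}|x|_1$.

(ii) Let $V_j$ be the $L^2$-orthogonal projection onto piecewise polynomials of degree less than $\beta$ on the partition into $2^{js}$ congruent cubes, and let $V_{-1}=0$. By scaling, the $V_j$ are uniformly bounded on $L^\infty$. Taylor's formula then gives $\|f-V_jf\|_\infty\le C2^{-j\beta}$ for $f\in K$.

On each cube of level $j$, expand $V_jf-V_{j-1}f$ in monomials rescaled to that cube. Each coefficient is an integral of $f$ against a bounded function and has modulus at most $C'2^{-j\beta}$. Divide it by $2C'2^{-j\beta}$ and add $\frac12$. Enumerating level by level, we obtain numbers $x_i(f)\in[0,1]$. The set $I_j$ of indices of level $j$ satisfies $i\asymp2^{js}$ for $i\in I_j$.

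Put $y(f)=(N_ix_i(f))_{i\le D}$. By (2), $i^{-\alpha}=\epsilon N_i\min\{i/d,d/i\}^\gamma$, and $N_i<1$ for $i>D$. Summing two geometric series gives, for $f,g\in K$,
$$\begin{aligned}\|f-g\|_p&\le C\sum_j\max_{i\in I_j}i^{-\alpha}|x_i(f)-x_i(g)|\\&\le C\epsilon\sup_iN_i|x_i(f)-x_i(g)|\le C\epsilon\big(1+|y(f)-y(g)|_\infty\big).\end{aligned}$$
Hence $|F(f)-F(g)|\le\delta\,(1+|y(f)-y(g)|_\infty)$ with $\delta=C\epsilon^\lambda$. The function
$$G(u)=\inf_{g\in K}\big(F(g)/\delta+|u-y(g)|_\infty\big)$$
is $1$-Lipschitz and satisfies $F(f)/\delta-1\le G(y(f))\le F(f)/\delta$. ∎
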